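\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\Ch}{\widehat{C}}
\DeclareMathOperator{\cover}{cover}
\DeclareMathOperator{\tr}{Tr}

\title{Doubly-Stochastic Weights Derandomize\\ Localized Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction turns a score function into prediction sets with prescribed average coverage. To obtain coverage also on subpopulations and under covariate shift, it is common to weight the calibration points by a kernel. For a general kernel, finite-sample guarantees of this kind are provided by randomly-localized conformal prediction (RLCP), whose output remains random however large the sample is. We show that the randomization is unnecessary. For any kernel, we construct a deterministic prediction set, computed from a doubly-stochastic matrix by one convex quadratic program. It has marginal coverage at least $1-\alpha$ and satisfies the local coverage bound of RLCP up to a factor $1+1/\gamma$, where $\gamma>0$ is arbitrary. If the scores have bounded conditional densities, it overcovers by $\mathcal{O}((\gamma+\log n)/\neff)$ in every dimension, where $\neff$ is the effective sample size of RLCP. The factor $1$ is an exact threshold: below it, every symmetric deterministic method overcovers by a constant. Furthermore, under a Gaussian mean shift our sets lose $\mathcal{O}(h^2)$ in coverage at bandwidth $h$ in large samples, whereas RLCP can lose order $h$. The sets converge to a nonrandom limit for every fixed kernel, and attain conditional coverage at the usual nonparametric rate when the bandwidth shrinks.
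\end{abstract}

\section{Introduction}
\subsection{Localized prediction sets}
Let $(X_1,Y_1),\ldots,(X_N,Y_N)$ be exchangeable pairs, where $N=n+1\geq2$ and all spaces are standard Borel. The first $n$ pairs are used for calibration, and $Y_N$ is to be predicted from $X_N$. We fix a level $\alpha\in(0,1)$ and a score function $s(x,y)\in[0,1]$, and write $S_i=s(X_i,Y_i)$. Any real-valued score can be brought to this range by an increasing transformation. We consider prediction sets of the form
\begin{equation}
\Ch=\{y:\ s(X_N,y)\leq\qh\}. \label{eq:set}
\end{equation}
Split conformal prediction~\cite{vovk2005} takes $\qh$ to be an empirical quantile of the calibration scores, and ensures that $\Pr\{Y_N\in\Ch\}\geq1-\alpha$. This is only an average over $X_N$. To describe coverage in more detail, call a measurable function $g\geq0$ with $\E g(X_N)=1$ a \textit{tilt}, and define
\begin{equation}
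\cover(g)=\E\big[g(X_N)\,1\{Y_N\in\Ch\}\big].
\end{equation}
Thus $\cover(1)$ is the marginal coverage, and $g\propto1_B$ gives the coverage conditional on $X_N\in B$. For i.i.d.\ data with feature law $P$, $\cover(g)$ is the coverage when the test feature is drawn from $Q=gP$ instead.

No informative distribution-free method has $\cover(g)\geq1-\alpha$ for all tilts~\cite{vovk2012,lei2014,barber2021}. A natural compromise is to give more weight to calibration points near $X_N$, hoping to protect all tilts that vary slowly. Let $H(x,z)\geq0$ be a kernel with $\int H(x,z)\,d\nu(z)=1$ for every $x$, where $\nu$ is $\sigma$-finite. Put
\[
H_i(z)=H(X_i,z),\qquad H_+=\sum_{i=1}^NH_i,\qquad w_i=H_i/H_+,
\]
with $0/0=0$. Localized conformal prediction (LCP), due to Guan~\cite{guan2023}, centers the weights at $X_N$ and recalibrates the level. Randomly-localized conformal prediction (RLCP), due to Hore and Barber~\cite{hore2025}, draws a center $\Xt$ with density $H(X_N,\cdot)$ and applies weighted conformal prediction~\cite{tibshirani2019}:
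\begin{flalign}
&\text{(\textbf{RLCP})} & \qh&=\operatorname{Quantile}_{1-\alpha}\Big(\sum_{i=1}^nw_i(\Xt)\,\delta_{S_i}+w_N(\Xt)\,\delta_{+\infty}\Big). & \label{eq:rlcp}
\end{flalign}

\subsection{The doubly-stochastic threshold}
We call a matrix $W=W(X_1,\ldots,X_N)\in\R^{N\times N}$ \textit{admissible} if it is symmetric, positive semidefinite and doubly-stochastic, is a measurable function of the features, and has its rows and columns permuted accordingly when the features are permuted. Every kernel gives an admissible matrix,
\begin{equation}
W^H_{i,j}=\int\frac{H_iH_j}{H_+}\,d\nu. \label{eq:WH}
\end{equation}
Indeed, $W^H$ is a Gram matrix with nonnegative entries, and its $i$'th row sums to $\int H_i\,d\nu=1$. Admissible matrices that require no integration are obtained by Sinkhorn scaling; see Section~\ref{sec:sinkhorn}. We define the \textit{effective sample size} by
\begin{equation}
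\neff=\frac{N}{\E\tr W}=\frac1{\E W_{N,N}}\in[1,N].
\end{equation}
For $W=W^H$, the quantity $1/\neff$ is the expected weight that RLCP places at $+\infty$ in~\eqref{eq:rlcp}.

Fix $\gamma>0$ and set
\[
\lambda=1+1/\gamma,\qquad\theta=1-1/N,\qquad b=1+\gamma(1-\alpha).
\]
We look for thresholds $q\in\R^N$ and miscoverage indicators $m\in[0,1]^N$ that satisfy
\begin{align}
&q=\theta\,W\big(q+\gamma(m-\alpha\one)\big)+(1-\theta)\,b\one, \label{eq:fixed}\\
&m_i=1\ \text{ if }S_i>q_i,\qquad m_i=0\ \text{ if }S_i<q_i, \label{eq:compl}
\end{align}
where $\one$ is the all-ones vector. In words, each point raises its threshold if it is missed and lowers it if it is covered, and averaging over neighbors restores the original thresholds. The last term in~\eqref{eq:fixed} plays the role of the usual conformal atom at $+\infty$.

\begin{lem}[Existence and uniqueness]\label{lem:exist}
Let $J\subseteq\{1,\ldots,N\}$ and $t\in[0,1]^J$. There is a pair $(q,m)$ with $m_J=t$ that satisfies~\eqref{eq:fixed}, and satisfies~\eqref{eq:compl} for all $i\notin J$. The vector $q$ is unique, and is a continuous function of $W$, $t$ and $(S_i)_{i\notin J}$.
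\end{lem}
The proof is given in Appendix~\ref{app:exist}. Algorithm~\ref{alg:main} applies the lemma with $J=\{N\}$, treating the test point as if it were missed.

\begin{algorithm}[h]
\caption{Doubly-stochastic conformal prediction}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Features $X_1,\ldots,X_N$, scores $S_1,\ldots,S_n$, level $\alpha$, parameter $\gamma$.
\State Form an admissible matrix $W$, and let $G=\theta W(I-\theta W)^{-1}$.
\State Minimize $\frac\gamma2(m-\alpha\one)^TG(m-\alpha\one)+\sum_{i=1}^n(b-S_i)m_i$ over $m\in[0,1]^N$ with $m_N=1$.
\State Return the set~\eqref{eq:set} with $\qh=b+\gamma\,[G(m-\alpha\one)]_N$.
\end{algorithmic}
\end{algorithm}

The construction has a variational interpretation. Let $\rho(r)=\max\{(1-\alpha)r,-\alpha r\}$ be the pinball loss, let $\mathcal V$ be the set of measurable functions $v(z)$ with values in $[-\gamma\alpha,b]$, and write
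\[
Hv(x)=\int H(x,z)v(z)\,d\nu(z),\qquad\operatorname{Var}_x(v)=H(v^2)(x)-(Hv(x))^2.
\]
\begin{prop}[Variational interpretation]\label{prop:var}
Let $W=W^H$, and let $(q,m)$ satisfy~\eqref{eq:fixed} and~\eqref{eq:compl} for all $i$. Then $q_i=H\vh(X_i)$ for all $i$, where $\vh\in\mathcal V$ minimizes
\begin{equation}
R_N(v)=\frac1N\sum_{i=1}^N\Big[\rho\big(S_i-Hv(X_i)\big)+\frac1{2\gamma}\operatorname{Var}_{X_i}(v)\Big] \label{eq:RN}
\end{equation}
over $\mathcal V$ up to an additive error of $(1+\gamma)^2/(\gamma N)$.
\end{prop}
For comparison, RLCP uses a random threshold $v(\Xt)$, where $v$ minimizes $\sum_i\int\rho(S_i-v)H_i\,d\nu$. In~\eqref{eq:RN}, the random threshold is replaced by its mean, and its variance is penalized.

\begin{remark}[Computation]
Given $W$, Algorithm~\ref{alg:main} takes one matrix inversion and one box-constrained convex quadratic program in $n$ variables per test point. No search over candidate responses is needed.
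\end{remark}

\subsection{The role of randomization}
We measure the variation of a tilt in two ways:
\begin{equation}
V(g)=\frac12\,\E\sum_{j=1}^NW_{N,j}\,\big|g(X_N)-g(X_j)\big|,\qquad
D(g)=\frac12\,\E\Big|g(X_N)-\sum_{j=1}^NW_{N,j}\,g(X_j)\Big|.
\end{equation}
Clearly $D(g)\leq V(g)$, and both vanish for $g=1$. The guarantees in~\cite{hore2025} bound the coverage loss of RLCP by the mass near the boundary of a set, or by the Lipschitz constant of a tilt. Bounds of both kinds follow from the inequality
\begin{equation}
\cover(g)\geq1-\alpha-V(g)\qquad\text{for every tilt }g, \label{eq:rlcp bound}
\end{equation}
which RLCP satisfies with $W=W^H$; see Section~\ref{sec:shifts} and Appendix~\ref{app:local}.

The price of~\eqref{eq:rlcp bound} is that two analysts with the same data report different sets. For a fixed kernel, this disagreement need not vanish as $n\to\infty$. Hore and Barber also consider averaging the RLCP $p$-values over many draws of $\Xt$, but the marginal guarantee then drops to $1-2\alpha$. LCP is deterministic and marginally valid, but lacks a corresponding finite-sample theory of local coverage; see~\cite[Section 4.5]{barber2025} and~\cite[Section 7.3]{angelopoulos2024}. The recent analyses of RLCP in~\cite{min2026,conrad2026} give conditional coverage rates under smoothness assumptions, and retain the random center.

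Other deterministic methods protect other families of tilts. Binning~\cite{vovk2012,lei2014} gives a bound of the form~\eqref{eq:rlcp bound} for its own partition. However, imitating a given kernel by cells much smaller than its bandwidth reduces the sample size per cell by a factor exponential in the dimension. Gibbs, Cherian and Cand\`es~\cite{gibbs2025} use quantile regression on the augmented sample to obtain coverage for all tilts in a finite-dimensional space. For a regularized infinite-dimensional class, their guarantee concerns tilts in that class, and has an error term involving the fitted function.

To our knowledge, it has remained open whether a deterministic method can achieve~\eqref{eq:rlcp bound} for an arbitrary kernel, with overcoverage controlled by the effective sample size of RLCP. The last requirement is essential, since returning all responses satisfies~\eqref{eq:rlcp bound} trivially.

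\subsection{Contributions}
We answer this question affirmatively, assuming bounded conditional densities for the bound on overcoverage. Algorithm~\ref{alg:main} satisfies~\eqref{eq:rlcp bound} with $\lambda D(g)$ in place of $V(g)$, under exchangeability alone (Theorem~\ref{thm:local}). It overcovers by $\mathcal O((\gamma+\log N)/\neff)$ (Theorem~\ref{thm:over}). A small change of level removes the factor $\lambda$, and a factor below $1$ forces constant overcoverage (Theorem~\ref{thm:sharp}). We also prove convergence to a nonrandom limit (Theorem~\ref{thm:limit}) and a rate for conditional coverage (Theorem~\ref{thm:cond}). Section~\ref{sec:gauss} shows that replacing $V$ by $D$ gives a guarantee that RLCP itself does not satisfy.

Two earlier ideas enter the construction. First, Algorithm~\ref{alg:main} is an augmented quantile regression in the sense of~\cite{gibbs2025}, and the use of its optimality conditions and of a monotone dual variable comes from that work. Second, \eqref{eq:fixed} is a spatial analogue of the update $q_{t+1}=q_t+\gamma(m_t-\alpha)$ of online conformal prediction~\cite{gibbs2021,angelopoulos2023}, and Lemma~\ref{lem:max} parallels the boundedness of those iterates. The new ingredients are the doubly-stochastic penalty, which yields a bound for all measurable tilts, and a determinantal bound on the number of interpolated scores (Lemma~\ref{lem:det}).

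\section{Main results}
Throughout, $W$ is admissible, and $\Ch$ is the output of Algorithm~\ref{alg:main} unless stated otherwise.

\begin{thm}[Local coverage]\label{thm:local}
For every exchangeable law and every tilt $g$,
\begin{equation}
\cover(g)\geq1-\alpha-\lambda D(g)\geq1-\alpha-\lambda V(g).
\end{equation}
In particular, $\Pr\{Y_N\in\Ch\}\geq1-\alpha$.
\end{thm}
The proof is in Appendix~\ref{app:local}, and its idea is as follows. With $u=q+\gamma(m-\alpha\one)$, equation~\eqref{eq:fixed} reads
\begin{equation}
\gamma(m-\alpha\one)=\theta(I-W)u+(1-\theta)(u-b\one). \label{eq:balance}
\end{equation}
Since the rows of $W$ sum to one, a maximum principle confines the entries of $u$ to $[-\gamma\alpha,b]$, whatever the scores are. Since the columns sum to one, $(I-W)u$ only moves miscoverage between neighbors and creates none. Symmetry then lets us transfer $I-W$ from $u$ to the tilt.

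For upper bounds on coverage we use the following condition, where $F_x$ is the distribution function of $S_1$ given $X_1=x$:
\begin{equation}
\text{the pairs are i.i.d., and every }F_x\text{ has a density bounded by }L. \tag{A}\label{eq:A}
\end{equation}
This places no restriction on the law of the features, and does not require $F_x$ to be continuous in $x$.

\begin{thm}[Overcoverage]\label{thm:over}
Under~\eqref{eq:A}, every bounded tilt satisfies
\begin{equation}
\cover(g)\leq1-\alpha+\lambda D(g)+\frac\lambda N+\Vert g\Vert_\infty\,\frac{2L\gamma+\log N}{\neff}.
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:over}. For $g=1$, the kernel and the dimension enter the bound only through $\neff$.

We next determine the best factor in front of $V(g)$. Say that a method \textit{has constant $\kappa$} if $\cover(g)\geq1-\alpha-\kappa V(g)$ for every exchangeable law and every tilt. A method is \textit{symmetric} if it ignores the order of the calibration pairs. Without symmetry, a deterministic method could use that order as a random seed.

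\begin{thm}[The sharp constant]\label{thm:sharp}
Let $\kappa>0$.
\begin{enumerate}
\item[(a)] Define $\alpha'$ by $1-\alpha'=(1-\alpha)\max\{1,\lambda/\kappa\}$, and suppose that $\alpha'>0$. Algorithm~\ref{alg:main} at level $\alpha'$ is deterministic and symmetric, and satisfies $\cover(g)\geq1-\alpha-\kappa D(g)$. In particular, it has constant $\kappa$. Under~\eqref{eq:A},
\[
\cover(1)\leq(1-\alpha)\max\Big\{1,\frac\lambda\kappa\Big\}+\frac\lambda N+\frac{2L\gamma+\log N}{\neff}.
\]
\item[(b)] Every deterministic symmetric method with constant $\kappa$ satisfies
\[
\cover(1)\geq\min\Big\{1,\ (1-\alpha)\max\Big\{1,\frac1\kappa\Big\}\Big\}
\]
under every exchangeable law whose features are almost surely distinct.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:sharp}. For $\kappa>1-\alpha$, the two bounds meet when $\gamma\to\infty$ and $(\gamma+\log N)/\neff\to0$. Hence the constant $1$ in~\eqref{eq:rlcp bound} is the smallest that a deterministic symmetric method can have with vanishing overcoverage. Concretely, suppose that $\neff\geq k>\alpha^{-2}$, and take $\kappa=1$ and $\gamma=\sqrt k$. Then~\eqref{eq:rlcp bound} holds exactly, and under~\eqref{eq:A} the overcoverage is at most $(1+2L)/\sqrt k+(2+\log N)/k$.

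A deterministic method could still imitate randomization by depending erratically on the data. The next result rules this out for Algorithm~\ref{alg:main}.

\begin{thm}[Nonrandom limit]\label{thm:limit}
Let $W=W^H$ and assume~\eqref{eq:A}. There is a nonrandom function $q_\infty$, independent of $n$, such that $C_\infty(x)=\{y:s(x,y)\leq q_\infty(x)\}$ satisfies
\begin{equation}
\Pr\{Y_N\in\Ch\,\triangle\,C_\infty(X_N)\}\leq c\,\neff^{-1/4},
\end{equation}
where $c$ depends only on $L$ and $\gamma$. Moreover, for every fixed kernel $\neff\to\infty$ as $n\to\infty$, and $C_\infty$ has marginal coverage exactly $1-\alpha$.
\end{thm}
The proof is in Appendix~\ref{app:limit}. Last, we consider $F_{X_N}(\qh)$, which under~\eqref{eq:A} is the coverage conditional on both the calibration data and the test feature.

\begin{thm}[Conditional coverage]\label{thm:cond}
Assume~\eqref{eq:A}. Let $F_x(q^*(x))=1-\alpha$, and suppose that $|F_x(t)-(1-\alpha)|\geq\ell\,|t-q^*(x)|$ for some $\ell>0$, all $x$, and all $t\in[0,1]$. Then
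\begin{equation}
\E\big(F_{X_N}(\qh)-(1-\alpha)\big)^2\leq c\,\Big(\E\sum_{j=1}^NW_{N,j}\big(q^*(X_N)-q^*(X_j)\big)^2+\frac1\neff\Big),
\end{equation}
where $c$ depends only on $\alpha,\gamma,\ell$ and $L$.
\end{thm}
The proof is in Appendix~\ref{app:cond}. The condition involving $\ell$ holds whenever the conditional densities are uniformly bounded below on intervals of fixed length centered at the quantiles.

\begin{remark}[Coverage given the random center]\label{rem:center}
RLCP also has coverage $1-\alpha$ conditionally on $\Xt$. This is too much to ask of a set that does not use $\Xt$. Let the features be uniform on the unit circle, and let $H$ be Gaussian on $\R^2$. Given $\Xt=z$, the test feature has a von Mises law, and these laws form an approximate identity as $\Vert z\Vert\to\infty$. For such a set, coverage given $\Xt$ would therefore imply coverage given $X_N=x$ for almost every $x$, which is the unattainable requirement of~\cite{vovk2012,lei2014}.
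\end{remark}

\section{Examples}
\subsection{Example 1: Subpopulations and covariate shifts}\label{sec:shifts}
Let the data be i.i.d., and let $W=W^H$. Draw $X\sim P$, then $\Xt$ from $H(X,\cdot)$, and then a fresh point $X'$ from the conditional law of $X$ given $\Xt$. Denote by $T$ the Markov kernel that takes $X$ to $X'$. The following bounds are proved in Appendix~\ref{app:examples}.

\begin{prop}\label{prop:pop}
For every tilt $g$, with $Q=gP$,
\[
V(g)\leq\tfrac12\,\E|g(X)-g(X')|,\qquad D(g)\leq d_{\mathrm{TV}}(Q,QT)+r_n(g).
\]
Here $r_n(g)\to0$ as $n\to\infty$, and $r_n(g)\leq\Vert g\Vert_\infty/\sqrt{\neff}$.
\end{prop}
By Theorem~\ref{thm:local}, every measurable set $B$ of positive probability then satisfies, for every $n$,
\begin{equation}
\Pr\{Y_N\in\Ch\mid X_N\in B\}\geq1-\alpha-\lambda\Pr\{X'\notin B\mid X\in B\}.
\end{equation}
If the kernel has radius $h$ in a metric space, the last probability is at most the fraction of the mass of $B$ that lies within $2h$ of its complement. Likewise, a $\Lambda$-Lipschitz tilt loses at most $\lambda\Lambda\,\E\operatorname{dist}(X,\Xt)$ in coverage.

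\subsection{Example 2: A Gaussian mean shift}\label{sec:gauss}
Let $P=\mathcal N(0,I_d)$, $Q=\mathcal N(\mu,I_d)$ with $\mu\neq0$, and $H(x,\cdot)=\mathcal N(x,h^2I_d)$. Put $r=1/(1+h^2)$. The law of $X$ given $\Xt=z$ is $\mathcal N(rz,(1-r)I_d)$, so $QT=\mathcal N(r\mu,I_d)$. Theorem~\ref{thm:local} and Proposition~\ref{prop:pop} give, for every conditional law of the scores,
\begin{equation}
\liminf_{n\to\infty}\cover(g)\geq1-\alpha-\frac{\lambda\Vert\mu\Vert}{\sqrt{2\pi}}\,h^2. \label{eq:h2}
\end{equation}

RLCP has no guarantee of this order. Let $\Phi$ be the standard normal distribution function, and suppose that $S=\Phi(\langle X,\mu\rangle/\Vert\mu\Vert)$. By the law of large numbers, the threshold~\eqref{eq:rlcp} converges to the $(1-\alpha)$-quantile of $S$ given $\Xt$, computed under $P$. In the limit, the test point is therefore covered exactly when
\[
\langle X_N-r\Xt,\mu\rangle/\Vert\mu\Vert\leq\sqrt{1-r}\;\Phi^{-1}(1-\alpha).
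\]
When $X_N\sim Q$, the left-hand side is normal with mean $(1-r)\Vert\mu\Vert$ and variance $1-r$. Hence RLCP has
\begin{equation}
\lim_{n\to\infty}\cover(g)=\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{\Vert\mu\Vert\,h}{\sqrt{1+h^2}}\Big), \label{eq:h1}
\end{equation}
a loss of order $h$. The gap between~\eqref{eq:h2} and~\eqref{eq:h1} persists under~\eqref{eq:A}. Indeed, replace $S$ by $(1-\sigma)S+\sigma U$, with $U$ independent and uniform on $[0,1]$. This moves scores and quantiles by at most $\sigma$, so the limiting coverage of RLCP tends to~\eqref{eq:h1} as $\sigma\to0$.

\subsection{Example 3: Sinkhorn weights}\label{sec:sinkhorn}
For features in $\R^d$, let $K_{i,j}=\exp(-\Vert X_i-X_j\Vert^2/2h^2)$. There are unique $a_1,\ldots,a_N>0$ for which $W^K_{i,j}=a_iK_{i,j}a_j$ is doubly-stochastic~\cite{sinkhorn1964}. As $K$ is positive semidefinite, $W^K$ is admissible. The next proposition is also proved in Appendix~\ref{app:examples}.

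\begin{prop}\label{prop:gauss}
Let $X_1,\ldots,X_N\in[0,1]^d$ and $h\leq1$. If $W=W^K$, or $W=W^H$ with the Gaussian kernel of Section~\ref{sec:gauss}, then
\[
\sum_{i,j}W_{i,j}\Vert X_i-X_j\Vert^2\leq2Ndh^2,\qquad\tr W\leq c_d\,h^{-d},
\]
where $c_d$ depends only on $d$.
\end{prop}
Suppose that the assumptions of Theorem~\ref{thm:cond} hold, and that $q^*$ is H\"older with exponent $\beta\leq1$. By Jensen's inequality, the bound in that theorem is $\mathcal O(h^{2\beta}+1/(nh^d))$. With $\gamma$ fixed and $h=n^{-1/(2\beta+d)}$, we get
\[
\E\big(F_{X_N}(\qh)-(1-\alpha)\big)^2=\mathcal O\big(n^{-2\beta/(2\beta+d)}\big).
\]
This is the usual nonparametric rate, without a logarithmic factor, and it holds for every law of the features on $[0,1]^d$.

For noisy high-dimensional features, one may instead set the diagonal of $K$ to zero, scale it to a doubly-stochastic matrix $A$, and use the admissible matrix $W=A^2$. Landa, Coifman and Kluger~\cite{landa2021} show that this scaling exists and is unique for $N>2$. They also show the following. If $N$ and $h$ are fixed, and fixed points in the unit ball receive independent centered noise whose covariances have operator norm $\mathcal O(1/d)$, then $A$ changes by $\mathcal O_p(d^{-1/2})$, even when the covariances differ between points. By Lemma~\ref{lem:exist} and compactness, $\qh$ is uniformly continuous in $W$ and the scores. Hence, for the same scores, the thresholds computed from the clean and the noisy features differ by $o_p(1)$ as $d\to\infty$.

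\section{Summary and discussion}
We have shown that the local coverage bound of RLCP can be attained deterministically for every kernel. Under~\eqref{eq:A}, the overcoverage is controlled by the effective sample size of RLCP. The constant in that bound is the smallest for which derandomization is asymptotically free. Moreover, the deterministic sets obey a stronger bound, in which the increments of a tilt are averaged before their absolute value is taken.

Several questions remain. Our upper bounds on coverage use bounded conditional densities, and we do not know how far this assumption can be relaxed. We do not claim that the exponent $1/4$ in Theorem~\ref{thm:limit}, or the overcoverage rate at $\kappa=1$, is optimal. Finally, unlike RLCP, Algorithm~\ref{alg:main} is not invariant under increasing transformations of the score. It would be useful to have a data-driven choice of the transformation and of $\gamma$.

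\begin{appendices}

\section{Proofs of Lemma~\ref{lem:exist} and Proposition~\ref{prop:var}}\label{app:exist}
\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The eigenvalues of $W$ lie in $[0,1]$, so $G=\theta W(I-\theta W)^{-1}$ is well defined and positive semidefinite. Since $W\one=\one$, equation~\eqref{eq:fixed} is equivalent to
\begin{equation}
q=b\one+\gamma G(m-\alpha\one). \label{eq:qG}
\end{equation}
The convex function $\frac\gamma2(m-\alpha\one)^TG(m-\alpha\one)+\sum_{i\notin J}(b-S_i)m_i$ has partial derivative $q_i-S_i$ in $m_i$, for $i\notin J$. Its minimizers over $\{m\in[0,1]^N:m_J=t\}$ exist, and are characterized by~\eqref{eq:compl} for $i\notin J$.

Let $(q,m)$ and $(q',m')$ be solutions for $t$ and $t'$, and put $\Delta=m-m'$. If $i\notin J$ and $q_i>q_i'$, then~\eqref{eq:compl} gives $m_i=0$ or $m_i'=1$. Hence $\Delta_i(q_i-q_i')\leq0$ for all $i\notin J$, and
\begin{equation}
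\gamma\,\Delta^TG\Delta=\langle\Delta,q-q'\rangle\leq\langle t-t',q_J-q'_J\rangle. \label{eq:mono}
\end{equation}
For $t=t'$ this forces $G\Delta=0$, so $q=q'$. Finally, the solutions are bounded, and conditions~\eqref{eq:fixed}--\eqref{eq:compl} are preserved under limits. Uniqueness therefore implies continuity.
\end{proof}

From now on, $(q,m)$ denotes a solution with $J=\emptyset$, which uses all $N$ scores. By uniqueness, permuting the data permutes $q$. Let $\varphi(t)$ be the $N$'th threshold in Lemma~\ref{lem:exist} with $J=\{N\}$. It does not depend on $S_N$, it is nondecreasing by~\eqref{eq:mono}, and $\qh=\varphi(1)$. We have $q_N=\varphi(m_N)$, which equals $\varphi(1)$ if $S_N>q_N$, and $\varphi(0)$ if $S_N<q_N$. Consequently,
\begin{equation}
q_N=\operatorname{median}\{\varphi(0),S_N,\qh\},\qquad\text{and}\qquad Y_N\notin\Ch\iff S_N>q_N. \label{eq:clip}
\end{equation}

\begin{lem}[Maximum principle]\label{lem:max}
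All entries of $u=q+\gamma(m-\alpha\one)$ and of $q$ lie in $[-\gamma\alpha,b]$, an interval of length $1+\gamma$.
\end{lem}
\begin{proof}
Recall that $q=\theta Wu+(1-\theta)b\one$. Suppose that the largest entry $u_i$ exceeds $b$. Then $q_i<u_i$, so $m_i>\alpha>0$, and $q_i\leq S_i\leq1$ by~\eqref{eq:compl}. Thus $u_i\leq1+\gamma(1-\alpha)=b$, a contradiction. Suppose next that the smallest entry $u_i$ is below $-\gamma\alpha$. Then $q_i>u_i$, so $m_i<\alpha<1$, and $q_i\geq S_i\geq0$. Thus $u_i\geq-\gamma\alpha$, again a contradiction. Each $q_i$ is a convex combination of $b$ and the entries of $u$.
\end{proof}

By~\eqref{eq:compl}, $m_i-\alpha$ is a subgradient of $\rho$ at $S_i-q_i$. That is,
\begin{equation}
\rho(S_i-p)\geq\rho(S_i-q_i)-(m_i-\alpha)(p-q_i)\qquad\text{for all }p\in\R. \label{eq:subgrad}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $\bar u=\sum_jw_ju_j$ and $\vh=\theta\bar u+(1-\theta)b$. Then $\vh\in\mathcal V$ by Lemma~\ref{lem:max}, and $H\vh(X_i)=q_i$ because $\int H_iw_j\,d\nu=W_{i,j}$. For $v\in\mathcal V$, expanding the variance gives
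\[
\operatorname{Var}_{X_i}(v)\geq\operatorname{Var}_{X_i}(\vh)+2\int H_i\,(\vh-q_i)(v-\vh)\,d\nu.
\]
Together with~\eqref{eq:subgrad}, this yields
\[
R_N(v)-R_N(\vh)\geq\frac1{\gamma N}\int\sum_iH_i\,(\vh-u_i)(v-\vh)\,d\nu=\frac1{\gamma N}\int H_+\,(\vh-\bar u)(v-\vh)\,d\nu.
\]
The claim follows from $|\vh-\bar u|\leq(1+\gamma)/N$, $|v-\vh|\leq1+\gamma$, and $\int H_+\,d\nu=N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Write $\mathbf g=(g_1,\ldots,g_N)$ with $g_i=g(X_i)$. By~\eqref{eq:balance} and the symmetry of $W$,
\[
\gamma\langle\mathbf g,m-\alpha\one\rangle=\theta\langle(I-W)\mathbf g,u\rangle+\frac1N\langle\mathbf g,u-b\one\rangle.
\]
The entries of $(I-W)\mathbf g$ sum to zero, so in the first term we may subtract from $u$ the midpoint of $[-\gamma\alpha,b]$. By Lemma~\ref{lem:max}, that term is at most $\frac{1+\gamma}2\Vert(I-W)\mathbf g\Vert_1$ in absolute value. Since $\mathbf g\geq0$, the second term lies between $-(1+\gamma)\Vert\mathbf g\Vert_1/N$ and $0$. Therefore,
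\begin{equation}
-\frac\lambda2\Vert(I-W)\mathbf g\Vert_1-\frac\lambda N\Vert\mathbf g\Vert_1\;\leq\;\langle\mathbf g,m-\alpha\one\rangle\;\leq\;\frac\lambda2\Vert(I-W)\mathbf g\Vert_1. \label{eq:twosided}
\end{equation}
We have $1\{S_i>q_i\}\leq m_i$. Using~\eqref{eq:clip} and exchangeability,
\[
1-\alpha-\cover(g)=\frac1N\,\E\sum_ig_i\big(1\{S_i>q_i\}-\alpha\big)\leq\frac\lambda{2N}\,\E\Vert(I-W)\mathbf g\Vert_1=\lambda D(g).
\]
This proves the theorem.\qed

\medskip
For completeness, we verify~\eqref{eq:rlcp bound} for RLCP. Let $e_i(z)$ indicate that $S_i$ exceeds the $(1-\alpha)$-quantile of $\sum_{j=1}^Nw_j(z)\delta_{S_j}$. RLCP misses exactly when $e_N(\Xt)=1$. Since $\sum_iw_ie_i\leq\alpha$,
\[
\sum_iw_ig_i(e_i-\alpha)\leq\frac12\sum_{i,j}w_iw_j(g_i-g_j)(e_i-e_j)\leq\frac12\sum_{i,j}w_iw_j|g_i-g_j|.
\]
Multiplying by $H_+/N$, integrating over $z$, and taking expectations gives~\eqref{eq:rlcp bound}.

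\section{Proof of Theorem~\ref{thm:over}}\label{app:over}
Let $\mathcal I=\{i:S_i=q_i\}$ be the set of interpolated scores. We first bound its size.

\begin{lem}\label{lem:det}
Assume~\eqref{eq:A}, and condition on $X_1,\ldots,X_N$. For every nonempty $J$, we have $\Pr\{J\subseteq\mathcal I\}\leq\det(L\gamma G_{J,J})$. Consequently,
\[
\E|\mathcal I|\leq\log\det\big(I+(e-1)L\gamma G\big)\leq(2L\gamma+\log N)\tr W.
\]
\end{lem}
\begin{proof}
Condition also on $(S_i)_{i\notin J}$. For $t\in[0,1]^J$, let $\Psi(t)\in\R^J$ be the thresholds on $J$ given by Lemma~\ref{lem:exist}. If $J\subseteq\mathcal I$, then $S_J=q_J=\Psi(m_J)$ lies in the compact set $\Psi([0,1]^J)$. This set does not depend on $S_J$, whose conditional density is at most $L^{|J|}$. It thus suffices to show that
\begin{equation}
\operatorname{vol}\Psi([0,1]^J)\leq\det M,\qquad M=\gamma G_{J,J}. \label{eq:vol}
\end{equation}
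Take $t,t'$ and $\Delta$ as in~\eqref{eq:mono}, and let $y=\Psi(t)-\Psi(t')=\gamma(G\Delta)_J$. The Cauchy--Schwarz inequality for the form $\gamma G$, followed by~\eqref{eq:mono}, gives for every $\xi\in\R^J$
\[
\langle\xi,y\rangle^2\leq(\xi^TM\xi)(\gamma\Delta^TG\Delta)\leq(\xi^TM\xi)\,\langle t-t',y\rangle.
\]
If $M$ is singular, choosing $\xi\neq0$ in its kernel shows that the image of $\Psi$ lies in a hyperplane, and~\eqref{eq:vol} holds. Otherwise, choosing $\xi=M^{-1}y$ gives
\[
\Vert M^{-1/2}y\Vert^2\leq\langle t-t',y\rangle\leq\Vert M^{1/2}(t-t')\Vert\,\Vert M^{-1/2}y\Vert.
\]
Hence $x\mapsto M^{-1/2}\Psi(M^{-1/2}x)$ is $1$-Lipschitz on $M^{1/2}[0,1]^J$, a set of volume $(\det M)^{1/2}$. A $1$-Lipschitz map of $\R^J$ does not increase volume, and applying $M^{1/2}$ to the image proves~\eqref{eq:vol}.

Next, expanding a determinant in principal minors,
\[
\E e^{|\mathcal I|}=\sum_J(e-1)^{|J|}\Pr\{J\subseteq\mathcal I\}\leq\det\big(I+(e-1)L\gamma G\big).
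\]
Jensen's inequality gives the first bound on $\E|\mathcal I|$. An eigenvalue $\omega\in[0,1]$ of $W$ contributes to the log-determinant at most
\[
\log\Big(1+\frac{2L\gamma\,\theta\omega}{1-\theta\omega}\Big)\leq\log(1+2L\gamma\omega)-\log(1-\theta\omega)\leq(2L\gamma+\log N)\,\omega.
\]
Here we used that $-\log(1-\theta\omega)$ is convex in $\omega$, vanishes at $0$, and equals $\log N$ at $1$.
\end{proof}

We have $1\{S_i>q_i\}\geq m_i-1\{i\in\mathcal I\}$. The lower bound in~\eqref{eq:twosided} and exchangeability therefore give
\begin{equation}
\cover(g)\leq1-\alpha+\lambda D(g)+\frac\lambda N+\Vert g\Vert_\infty\frac{\E|\mathcal I|}N. \label{eq:ties}
\end{equation}
The theorem now follows from Lemma~\ref{lem:det}.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
(a) The output is deterministic and symmetric by the uniqueness in Lemma~\ref{lem:exist}. For $\kappa\geq\lambda$, the lower bound is Theorem~\ref{thm:local}. For $\kappa<\lambda$, since $\cover(g)\geq0$,
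\[
\cover(g)\geq\frac\kappa\lambda\cover(g)\geq\frac\kappa\lambda\big(1-\alpha'-\lambda D(g)\big)=1-\alpha-\kappa D(g).
\]
The upper bound is Theorem~\ref{thm:over} at level $\alpha'$, with $g=1$.

(b) Fix $N$ pairs with distinct features. Let $B$ be the set of indices that the method misses when they serve as the test point and the other pairs are used for calibration. This set is well defined because the method is deterministic and symmetric. Put $a=|B|/N$, and consider the exchangeable law that presents the pairs in uniformly random order.

The tilt $g=1$ gives $1-a\geq1-\alpha$. If $a>0$, let $g$ equal $1/a$ on the features indexed by $B$, and $0$ elsewhere. Then $\cover(g)=0$. Since $(I-W)\one=0$ and $W$ is positive semidefinite,
\[
V(g)=\frac{\one_B^T(I-W)\one_B}{Na}\leq\frac{\Vert\one_B-a\one\Vert^2}{Na}=1-a.
\]
Thus $0\geq1-\alpha-\kappa(1-a)$. In all cases, $1-a$ is at least the bound claimed in (b). Under any exchangeable law $\cover(1)=\E[1-a]$, which completes the proof.\qed

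\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
We use the following form of the contraction inequality~\cite{meir2003}. Let $\epsilon_i$ be independent uniform signs, let $\phi_i:\R\to\R$ be $1$-Lipschitz, and let $f_0,\ldots,f_N$ be real functions on an index set. Then
\begin{equation}
\E\sup_t\Big[f_0(t)+\sum_i\epsilon_i\phi_i(f_i(t))\Big]\leq\E\sup_t\Big[f_0(t)+\sum_i\epsilon_if_i(t)\Big]. \label{eq:contr}
\end{equation}
We also note that, by the Cauchy--Schwarz inequality and~\eqref{eq:WH},
\begin{equation}
\frac1N\,\E\int\Big(\sum_iH_i^2\Big)^{1/2}d\nu\leq\frac1N\,\E\sqrt{N\tr W}\leq\neff^{-1/2}. \label{eq:CS}
\end{equation}
Let $\psi(x,s,t)$ be bounded and $\Lambda$-Lipschitz in $t\in[-B,B]$. Symmetrization, \eqref{eq:contr} and~\eqref{eq:CS} give
\begin{equation}
\E\sup_{|v|\leq B}\Big[\frac1N\sum_i\psi(X_i,S_i,Hv(X_i))-\E\psi(X,S,Hv(X))\Big]\leq\frac{2\Lambda B}N\,\E\int\Big|\sum_i\epsilon_iH_i\Big|\,d\nu\leq\frac{2\Lambda B}{\sqrt{\neff}}. \label{eq:unif}
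\end{equation}
Below, $c$ denotes constants that depend only on $L$ and $\gamma$.

Let $R(v)=\E R_N(v)$, which does not depend on $N$. This is a continuous convex function on $\mathcal V$, viewed as a closed bounded convex subset of $L^2$ of the law of $\Xt$. It therefore has a minimizer $v_\infty$, and we set $q_\infty=Hv_\infty$. The summand in~\eqref{eq:RN} is a Lipschitz function of $Hv(X_i)$ plus a multiple of $H(v^2)(X_i)$. Applying~\eqref{eq:unif} to the negative of each part, and using Proposition~\ref{prop:var}, we get
\begin{equation}
\E R(\vh)-R(v_\infty)\leq c\,\neff^{-1/2}. \label{eq:excess}
\end{equation}

The derivative of $t\mapsto\E[\rho(S-t)\mid X=x]$ is $F_x(t)-(1-\alpha)$. First-order optimality at $v_\infty$ and convexity of the variance term imply that, for $v\in\mathcal V$,
\[
R(v)-R(v_\infty)\geq\E\int_{q_\infty(X)}^{Hv(X)}\big(F_X(t)-F_X(q_\infty(X))\big)\,dt\geq\frac1{2L}\,\E\big(F_X(Hv(X))-F_X(q_\infty(X))\big)^2.
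\]
The last step holds because $F_x$ is nondecreasing and $L$-Lipschitz. Combine this with~\eqref{eq:excess}, and apply~\eqref{eq:unif} to $\psi(x,s,t)=|F_x(t)-F_x(q_\infty(x))|$. Since $H\vh(X_i)=q_i$, exchangeability gives
\begin{equation}
\E\big|F_{X_N}(q_N)-F_{X_N}(q_\infty(X_N))\big|\leq c\,\neff^{-1/4}. \label{eq:insample}
\end{equation}

Next, apply~\eqref{eq:unif} to $\psi(x,s,t)=\max\{0,1-|s-t|/\eta\}$, whose expectation is at most $L\eta$ for every fixed $v$. With $\eta=\neff^{-1/4}$,
\begin{equation}
\Pr\{S_N=q_N\}=\frac{\E|\mathcal I|}N\leq L\eta+\frac{2(1+\gamma)}{\eta\sqrt{\neff}}\leq c\,\neff^{-1/4}. \label{eq:ties2}
\end{equation}
By~\eqref{eq:clip}, $0\leq F_{X_N}(\qh)-F_{X_N}(q_N)\leq F_{X_N}(\qh)-F_{X_N}(\varphi(0))$, and the last difference has expectation $\Pr\{S_N=q_N\}$. Hence~\eqref{eq:insample} and~\eqref{eq:ties2} yield
\[
\Pr\{Y_N\in\Ch\,\triangle\,C_\infty(X_N)\}=\E\big|F_{X_N}(\qh)-F_{X_N}(q_\infty(X_N))\big|\leq c\,\neff^{-1/4}.
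\]

Finally, the density $z\mapsto\E H(X,z)$ of $\Xt$ is almost surely positive at $\Xt$. Keeping the test point and $\Xt$ fixed, we thus have $\sum_{i\leq n}H(X_i,\Xt)\to\infty$ almost surely. So $1/\neff=\E w_N(\Xt)\to0$ by dominated convergence. Theorem~\ref{thm:local}, \eqref{eq:ties} and~\eqref{eq:ties2} then give $\cover(1)\to1-\alpha$, which identifies the coverage of $C_\infty$.\qed

\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}
Here $c$ denotes constants that depend only on $\alpha,\gamma,\ell,L$. We first condition on the features, and write $q^*$ also for the vector with entries $q^*(X_i)\in[0,1]$. Define
\[
y=q^*-b\one,\qquad a=(I-\theta W)y,\qquad p=b\one+Ga,\qquad\Xi=y^T(I-\theta W)y.
\]
Then $p-q^*=-a$. Since the eigenvalues of $\theta W$ lie in $[0,1]$,
\begin{equation}
\Vert p-q^*\Vert^2\leq\Xi,\qquad a^TGa\leq\Xi,\qquad\Xi\leq(q^*)^T(I-W)q^*+b^2. \label{eq:Xi}
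\end{equation}
Let $\delta=\gamma(m-\alpha\one)-a$, so that $q-p=G\delta$ by~\eqref{eq:qG}. Summing~\eqref{eq:subgrad} gives
\begin{equation}
\sum_i\big[\rho(S_i-q_i)-\rho(S_i-p_i)\big]\leq-\frac1\gamma(a+\delta)^TG\delta\leq\frac{\Xi-\delta^TG\delta}{2\gamma}. \label{eq:basic}
\end{equation}

For nonrandom $t$, the excess loss is
\[
\E\big[\rho(S_i-t)-\rho(S_i-q_i^*)\big]=\int_{q_i^*}^t\big(F_{X_i}(r)-(1-\alpha)\big)\,dr.
\]
It is at most $L(t-q_i^*)^2/2$. For $t\in[-\gamma\alpha,b]$, it is at least $\ell'(t-q_i^*)^2/2$, where $\ell'=\min\{\ell,\frac\alpha{1+\gamma},\frac{1-\alpha}{1+\gamma}\}$. Put
\[
\phi_i(r)=\rho(S_i-p_i-r)-\rho(S_i-p_i),\qquad\bar\phi_i(r)=\E\phi_i(r),\qquad Z(\xi)=\sum_i(\bar\phi_i-\phi_i)\big((G\xi)_i\big).
\]
By Lemma~\ref{lem:max}, \eqref{eq:Xi} and~\eqref{eq:basic},
\[
\frac{\ell'}2\Vert q-q^*\Vert^2+\frac1{2\gamma}\delta^TG\delta\leq c\,\Xi+Z(\delta).
\]
Also, $\Vert q-q^*\Vert^2\geq\frac12\Vert G\delta\Vert^2-\Xi$. Setting $\Gamma(\xi)=\xi^T(G+G^2)\xi$ and $c_0=\min\{\ell'/8,1/(4\gamma)\}$, we obtain $2c_0\Gamma(\delta)\leq c\,\Xi+Z(\delta)$, and so
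\begin{equation}
c_0\Gamma(\delta)\leq c\,\Xi+\sup_{\xi\in\R^N}\big[Z(\xi)-c_0\Gamma(\xi)\big]. \label{eq:offset}
\end{equation}
The functions $\phi_i$ are independent and $1$-Lipschitz. Symmetrization and~\eqref{eq:contr} bound the expectation of the supremum by
\[
2\,\E\sup_\xi\Big[\epsilon^TG\xi-\frac{c_0}2\Gamma(\xi)\Big]=\frac1{c_0}\tr\big(G(I+G)^{-1}\big)=\frac\theta{c_0}\tr W.
\]
Since $\Vert q-q^*\Vert^2\leq2\Gamma(\delta)+2\Xi$ and $\tr W\geq1$, it follows from~\eqref{eq:Xi} and~\eqref{eq:offset} that
\[
\E\Vert q-q^*\Vert^2\leq c\,\Big(\sum_{i,j}W_{i,j}(q_i^*-q_j^*)^2+\tr W\Big).
\]
Averaging over the features and using exchangeability shows that $\E(q_N-q_N^*)^2$ obeys the bound in the theorem.

It remains to pass from $q_N$ to $\qh$. Condition on the features and on $S_1,\ldots,S_n$, and let $\eta=F_{X_N}(\qh)-(1-\alpha)$. If $\qh\leq q_N^*$, then $q_N\leq\qh\leq q_N^*$ by~\eqref{eq:clip}, so $|\eta|\leq L|q_N-q_N^*|$. If $\qh>q_N^*$, then $0\leq\eta\leq\alpha$ and $\qh-q_N^*\geq\eta/L$. The event $S_N\geq q_N^*+\alpha/(2L)$ has conditional probability at least $\alpha/2$, and on it
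\[
q_N\geq\min\{S_N,\qh\}\geq q_N^*+\eta/(2L).
\]
In both cases, $\eta^2$ is at most $8L^2/\alpha$ times the conditional expectation of $(q_N-q_N^*)^2$. Taking expectations completes the proof.\qed

\section{Proofs of Propositions~\ref{prop:pop} and~\ref{prop:gauss}}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{prop:pop}]
For a measurable set $B$, let $H_B=\sum_{i:X_i\in B}H_i$ and $p_B(z)=\E[1_B(X)H(X,z)]$. The function $(x,y)\mapsto xy/(x+y)$ is concave on $[0,\infty)^2$, so
\[
V(1_B)=\frac1N\int\E\frac{H_BH_{B^c}}{H_B+H_{B^c}}\,d\nu\leq\int\frac{p_B\,p_{B^c}}{p_B+p_{B^c}}\,d\nu=\frac12\,\E|1_B(X)-1_B(X')|.
\]
Taking $B=\{g>t\}$ and integrating over $t>0$ proves the first bound.

For the second, let $\bar g(z)=\E[g(X)\mid\Xt=z]$. Since $(X,X')$ is exchangeable, $QT$ has density $H\bar g$ with respect to $P$. Thus $d_{\mathrm{TV}}(Q,QT)=\frac12\E|g(X)-H\bar g(X)|$. Also, $\sum_jW_{N,j}g_j=\int H_N\sum_jw_jg_j\,d\nu$. The triangle inequality and exchangeability give the claim with
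\[
r_n(g)=\frac1{2N}\int\E\Big|\sum_{j=1}^NH_j(z)\big(g_j-\bar g(z)\big)\Big|\,d\nu(z).
\]
For almost every $z$, the summands are i.i.d., integrable and centered. The law of large numbers in $L^1$ and dominated convergence give $r_n(g)\to0$, with dominating function $\E[H(X,z)|g(X)-\bar g(z)|]$. If $g$ is bounded, then $|g_j-\bar g|\leq\Vert g\Vert_\infty$, and symmetrization together with~\eqref{eq:CS} gives $r_n(g)\leq\Vert g\Vert_\infty/\sqrt{\neff}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
For $W^H$, multiply the inequality $\sum_{i,j}w_iw_j\Vert X_i-X_j\Vert^2\leq2\sum_iw_i\Vert X_i-z\Vert^2$ by $H_+$ and integrate. This gives the first bound. For the second,
\[
\tr W^H\leq\int\sup_{x\in[0,1]^d}H(x,z)\,dz=\Big(1+\frac1{h\sqrt{2\pi}}\Big)^d.
\]
For $W^K$, let $k(x)=\exp(-\Vert x\Vert^2/2h^2)$. The function $(dh^2-\Vert x\Vert^2)k(x)$ is $-h^4$ times the Laplacian of $k$. Its Fourier transform is nonnegative, so it is positive definite. Hence
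\[
0\leq\sum_{i,j}a_ia_j\big(dh^2-\Vert X_i-X_j\Vert^2\big)K_{i,j}=Ndh^2-\sum_{i,j}W^K_{i,j}\Vert X_i-X_j\Vert^2.
\]
Finally, partition $[0,1]^d$ into $\lceil\sqrt d/h\rceil^d$ cells of diameter at most $h$. If $X_i$ lies in a cell $B$, then $1\geq e^{-1/2}a_i\sum_{j:X_j\in B}a_j$. Choosing the largest $a_i$ in the cell gives $\sum_{j:X_j\in B}a_j^2\leq\sqrt e$. Summing over the cells bounds $\tr W^K=\sum_ja_j^2$.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}
\bibitem{angelopoulos2024} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.
\bibitem{angelopoulos2023} A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani. Conformal PID control for time series prediction. In \textit{Advances in Neural Information Processing Systems}, 2023.
\bibitem{barber2021} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \textit{Information and Inference}, 10(2), 2021.
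\bibitem{barber2025} R.~F. Barber and R.~J. Tibshirani. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.
\bibitem{conrad2026} A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines, and S.~Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.
\bibitem{gibbs2021} I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. In \textit{Advances in Neural Information Processing Systems}, 2021.
\bibitem{gibbs2025} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \textit{Journal of the Royal Statistical Society, Series B}, 2025. arXiv:2305.12616.
\bibitem{guan2023} L.~Guan. Localized conformal prediction: A generalized inference framework for conformal prediction. \textit{Biometrika}, 110(1), 2023.
\bibitem{hore2025} R.~Hore and R.~F. Barber. Conformal prediction with local weights: Randomization enables robust guarantees. \textit{Journal of the Royal Statistical Society, Series B}, 2025. arXiv:2310.07850.
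\bibitem{landa2021} B.~Landa, R.~R. Coifman, and Y.~Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \textit{SIAM Journal on Mathematics of Data Science}, 3(1), 2021.
\bibitem{lei2014} J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \textit{Journal of the Royal Statistical Society, Series B}, 76(1), 2014.
\bibitem{meir2003} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \textit{Journal of Machine Learning Research}, 4, 2003.
\bibitem{min2026} Y.~Min, L.~Peng, and C.~Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.
\bibitem{sinkhorn1964} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \textit{Annals of Mathematical Statistics}, 35(2), 1964.
\bibitem{tibshirani2019} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. In \textit{Advances in Neural Information Processing Systems}, 2019.
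\bibitem{vovk2012} V.~Vovk. Conditional validity of inductive conformal predictors. In \textit{Asian Conference on Machine Learning}, 2012.
\bibitem{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \textit{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\end{document}
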